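# Model-free Feedback Optimization of Slow Plants at the Static Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-free feedback optimization is known to match the complexity of static zeroth-order optimization when the plant settles in about one step. For a plant with time constant $\tau$, the standard remedy is to wait after each probe, which multiplies the complexity by $\tau$. We show that this factor is unnecessary. For smooth, exponentially stable plants with $n$ states and $p$ inputs, we give a controller that observes one cost value per step of a single trajectory and reaches an $\epsilon$-stationary input in $100(p+n)L\Delta/\epsilon+\tilde O(\epsilon^{-1/2})$ steps. Here $L$ and $\Delta$ are the smoothness constant and the initial gap of the steady-state cost. The time constant enters only the lower-order term, which is polylogarithmic in $1/\epsilon$ for linear plants. A lower bound shows that the linear dependence on $n$ is necessary, up to logarithms. In continuous time, the controller is polynomially faster than gradient descent with exact gradients and one iteration per time constant.

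## I. Introduction

Feedback optimization (FO) drives a dynamical system toward the best steady state by adjusting its input online. In the model-free version, the controller sees only the instantaneous cost. The goal is an *$\epsilon$-stationary* input, one at which the squared gradient norm of the steady-state cost is at most $\epsilon$. For a static plant, $O(pL\Delta/\epsilon)$ measurements suffice [4].

Mehrnoosh and Bianchin [1] asked whether this rate survives the presence of dynamics. They proved that it does if the output is always within $O(\epsilon)$ of the steady state of the most recent input, and left the relaxation of this assumption open. The assumption makes the plant essentially static. A plant with time constant $\tau$ can be made to look static by holding each probe for $O(\tau\log(1/\epsilon))$ steps, but the complexity then becomes $O(p\tau L\Delta\,\epsilon^{-1}\log(1/\epsilon))$.

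This paper shows that the static rate is attainable on arbitrarily slow plants. In the leading term, the dynamics cost only the replacement of $p$ by $p+n$.

*Related works.* The guarantees of the one-point controller [2] and of the direct-search controller [3] contain terms governed by the plant transients, as does that of [1]. Waiting for the plant is the basis of sampled-data extremum seeking [5] and of epoch-based methods [6]. With model information, timescale separation can be avoided for monotone plants [7] or by using an estimator [8]. Fast extremum seeking avoids it for special structures, such as Wiener and Wiener–Hammerstein plants with partly known linear dynamics [9], [10]; see also [11]. These works establish stability rather than complexity bounds. We know of no earlier bound for general plants whose leading term is free of $\tau$. Static lower bounds appear in [12]–[14].

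Our proofs borrow four ideas. Cancelling poles by filtering the command is input shaping [15], [16]. Discarding controllers that contradict the data is the principle of unfalsified control [17]. The count of discarded controllers is the determinant argument used to bound the eluder dimension of linear classes [18]. The lower bound uses Whitney's extension construction [19].

*Contributions.* First, we give a model-free controller that attains the static rate on smooth nonlinear plants of any speed (Theorem III.1). It places the same filter before and after the plant, and it learns this filter from its own failed runs. Second, we show that the leading term must grow linearly with the order of the plant, up to logarithms (Theorem III.2). Third, we show that a continuous-time plant can be optimized in $O(\epsilon^{-1+c/n^2})$ time constants, and in $O(\log^3(1/\epsilon))$ time constants if it is linear (Corollary III.3).

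*Organization.* Section II states the problem. Section III presents the controller and the results, which are proved in Section IV. Section V works out an example, and Section VI concludes. The Appendix states the static lower bounds that we use.

## II. Problem Formulation

Consider the plant and scalar measurement
$$x_{t+1}=f(x_t,u_t),\qquad J_t=\varphi(x_t,u_t),\tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^p$. A constant unknown disturbance is absorbed into $f$ and $\varphi$. The measurement $\Phi(u_t,y_{t+1})$ of [1] has this form, since $y_{t+1}$ is a function of $(x_t,u_t)$. Let $\beta,\tau,M\ge1$, $\kappa\in[0,M]$, and $L,\Delta>0$.

**Assumption 1 (Stability).** Each $u$ has an equilibrium $x_{\rm ss}(u)$, and every solution with constant input $u$ satisfies
$$\|x_t-x_{\rm ss}(u)\|\le\beta e^{-t/\tau}\|x_0-x_{\rm ss}(u)\|.$$

**Assumption 2 (Smoothness).** The Jacobian of $f$ has norm at most $M$ and is $\kappa$-Lipschitz. The gradient of $\varphi$ is $M$-Lipschitz.

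**Assumption 3 (Steady-state cost).** The function $\tilde\Phi(u)=\varphi(x_{\rm ss}(u),u)$ has an $L$-Lipschitz gradient, and $\tilde\Phi(u_0)-\inf\tilde\Phi\le\Delta$. Moreover, $\|x_0-x_{\rm ss}(u_0)\|\le M$, and $\|\nabla\varphi(x_{\rm ss}(u),u)\|\le M$ on the sublevel set $\mathcal U=\{u:\tilde\Phi(u)\le\tilde\Phi(u_0)\}$.

Linear plants with nonconvex costs correspond to $\kappa=0$. Compared with [1], we add smoothness of the plant and drop the bound on the transient error. We assume nothing about controllability, observability, relative degree, or zeros.

**Problem 1.** Given $\epsilon$, $u_0$, and the constants above, but not $f$ or $\varphi$, choose each $u_t$ from the past measurements so as to stop in as few steps as possible at an input $\hat u$ with $\|\nabla\tilde\Phi(\hat u)\|^2\le\epsilon$. The plant cannot be reset.

Holding $\hat u$ afterwards drives the state to $x_{\rm ss}(\hat u)$.

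## III. The Shaped Gradient-free Method for Feedback Optimization

Let $z$ denote the unit delay, let $A$ be the state Jacobian at the operating point, and let $\chi(z)=\det(I-zA)/\det(I-A)$. Filtering the input by $\chi$ makes the linearized state settle in $n$ steps. Filtering the measured cost by $\chi$ as well cancels the memory of the second-order terms. Between the two filters, the plant behaves like a map with memory $2n$, whose gradient we can measure in $O(p+n)$ steps.

The controller does not know $\chi$, so it uses a guess. When the guess fails, it extracts a quadratic inequality that $\chi$ satisfies and the guess violates.

### A. The controller

For $0<\epsilon\le L^2$, set
$$\begin{gathered}h=\sqrt\epsilon/L,\qquad \omega=\max\{100,n,p,\beta,\tau,M,M/L\},\qquad \ell=\ln(\omega/h),\\ S=\lceil3000n^2\tau\ell\rceil,\qquad \Theta=\omega^{6n+20}S,\qquad D=\Theta^{24n+60}.\end{gathered}\tag{2}$$
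Since $S\le\omega^5\ell$, we have
$$\ln\Theta\le32n\ell,\qquad D\le\omega^{3000n^2}\ell^{84n},\qquad e^{-S/\tau}\le h^2/D.\tag{3}$$
We also use the small parameters
$$\gamma=\Theta^{-3},\quad\delta=\Theta^{-3n-4},\quad\eta=\delta^2,\quad\nu=\eta^2\Theta^{-7},\quad\alpha=\nu^2\Theta^{-8}=\Theta^6/D.$$
Let $\sigma$ be the power of two in $(\eta\Theta^{-3}/2,\ \eta\Theta^{-3}]$, so that $\nu\le\sigma^2$.

In this subsection and in Sections IV-A and IV-B, **inputs and states are measured in units of $h$, and costs in units of $\epsilon/L$**. In these units $\tilde\Phi$ is $1$-smooth, its gap is at most $K=L\Delta/\epsilon$, and the goal is $\|\nabla\tilde\Phi\|\le1$.

A *shaper* is an element of
$$\mathcal A=\Big\{a(z)=\textstyle\sum_{j=0}^na_jz^j:\ a(1)=1,\ \|a\|_1\le\omega^{2n}\Big\},$$
identified with its coefficient vector. A *signal* is a bounded sequence $v=(v_t)_{t\in\mathbb Z}$ in $\mathbb R^p$ that is constant before some time $t_0$. Its norm is $\|v\|=\sup_t\|v_t\|$, and vectors are identified with constant signals. The controller maintains an *anchor* $\bar u$ and a shaper $a$, and uses five procedures.

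*Experiment.* Given a signal $v$, apply $\bar u+v_t$ from time $t_0-2S$ until the last time needed. Time is counted locally within each experiment. The measurements are denoted by $Y_t(v)$, and only those with $t\ge t_0-S$ are used.

*Calibration.* Measure $Y^\circ=Y_0(0)$. For each $i\le p$, perform the experiment whose signal is $\sqrt\alpha\,e_i$ at time $0$ and zero otherwise, and set $(\hat H_k)_i=(Y_k-Y^\circ)/\sqrt\alpha$ for $0\le k\le S$. Let $g^\circ=\sum_k\hat H_k$. For later experiments, define
$$Z_t(v)=Y_t(v)-Y^\circ-\sum_{k=0}^S\langle\hat H_k,v_{t-k}\rangle,\qquad O_t(v)=\big(a(z)Z(v)\big)_t .$$

*Run.* This is a single experiment with signal $v=a(z)r$. The reference $r$ is zero for $t<0$ and is built online, in iterations $k=0,\dots,S-1$, starting from $w^0=0$.

Split the coordinates into $\lceil p/n\rceil$ groups of size at most $n$. Iteration $k$ probes the groups in turn. For a group $i_1,\dots,i_m$ whose probe starts at time $t_1$, set
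$$r_{t_1+j}=w^k+d_j,\qquad d_j=\delta\sum_{l=1}^m\gamma^l\binom jl e_{i_l},\qquad 0\le j\le2n+m,$$
and compute, for $1\le l\le m$,
$$\hat g^k_{i_l}=g^\circ_{i_l}+\frac1{\delta\gamma^l}\sum_{j=0}^l(-1)^{l-j}\binom lj\,O_{t_1+2n+j}(v).\tag{4}$$
The times $t_1+2n,\dots,t_1+2n+m$ are the *reading times*. If $\|\hat g^k\|\le3/4$, the run *halts at $k$*. Otherwise, set $w^{k+1}=w^k-\hat g^k/(2\|\hat g^k\|)$.

An iteration lasts at most $4(p+n)$ steps and has at most $2p$ reading times. Also, $\|d_j\|\le\delta$ and $\|r\|\le S/2$.

*Audit of iteration $k$.* For each reading time $t$ of the iteration, let $r'$ equal $r$ from time $t-2n$ on, and equal $r_{t-2n}$ before that time. Measure $O_t(a(z)r')$ by an experiment with $t_0=t-2n$. The audit *passes* if, at every such $t$, this value is within $\eta$ of the value $O_t(a(z)r)$ recorded in the run.

*Cut.* Suppose that the audit fails at time $t$. Put $s=r-r'$ and $v^\theta=a(z)(r'+\theta s)$. Starting from the recorded values at $\theta=0$ and $\theta=1$, bisect $[0,1]$ with one experiment per halving. Always keep a half across which $O_t(v^\theta)$ changes by more than $\eta$ times its length. Stop at an interval $[\theta,\theta+\sigma]$ and let $v=v^\theta$. With $n+1$ further experiments, form the matrix
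$$W_{ij}=\sigma^{-1}\big[Z_{t-i}(v+\sigma z^js)-Z_{t-i}(v)\big],\qquad0\le i,j\le n.$$

For a list $\mathcal W$ of such matrices, let
$$\mathcal C(\mathcal W)=\{b\in\mathcal A:\ |b^\top Wb|\le2\eta/\Theta\ \text{ for all }W\in\mathcal W\}.$$
Finally, $P_k$ denotes the measurement $Y_0(w^k)$. It is taken only when needed, and $P_0=Y^\circ$.

> **Algorithm 1: Shaped gradient-free feedback controller**
>
> **Data:** $\bar u=u_0$, $a=1$, and an empty list $\mathcal W$.
>
> 1. Calibrate and perform a run. If the run halts at $k$, go to step 4.
> 2. If $P_S\le P_0-S/8$, set $\bar u\leftarrow\bar u+w^S$ and go to step 1.
> 3. Otherwise, find by bisection an index $k$ with $P_{k+1}>P_k-1/8$.
> 4. Audit iteration $k$. If the audit passes, stop with $\hat u=\bar u+w^k$.
> 5. Add a cut to $\mathcal W$. If $\mathcal C(\mathcal W)=\emptyset$, clear the list. Choose any $a\in\mathcal C(\mathcal W)$ and go to step 1.

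### B. Guarantees

The results are stated in the original units, and $C$ denotes an absolute constant.

**Theorem III.1.** *Let Assumptions 1–3 hold, and suppose that $\epsilon\le L^2$ and $\kappa D\sqrt\epsilon\le L$. Allow each measurement an arbitrary error of size at most $\epsilon/(LD)$. Then Algorithm 1 stops at an input with $\|\nabla\tilde\Phi(\hat u)\|^2\le\epsilon$ after*
$$T\le100(p+n)\frac{L\Delta}\epsilon+C\,n^8(p+n)\,\tau\ell^3\Big(1+\frac{\kappa D\Delta}{\sqrt\epsilon}\Big)\tag{5}$$
*plant steps. Every applied input is within $\Theta h$ of $\mathcal U$, and $\|\hat u-u_0\|\le5\Delta/\sqrt\epsilon+Sh$.*

For fixed plant constants, $D$ is polylogarithmic in $1/\epsilon$. The hypothesis therefore holds for all small $\epsilon$, and
$$T\le100(p+n)L\Delta/\epsilon+\tilde O(\epsilon^{-1/2}).$$
For linear plants, the hypothesis on $\kappa$ is vacuous and
$$T\le100(p+n)L\Delta/\epsilon+Cn^8(p+n)\tau\ell^3.$$

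**Remark 1.** For small $\epsilon$, the controller needs only $L$ and an upper bound on $n$. Dummy states can be appended to the plant, and setting $\beta=\tau=M=\kappa=\ln(1/\epsilon)$ gives valid bounds once $\epsilon$ is small enough. The remainder is still $\tilde O(\epsilon^{-1/2})$.

**Remark 2.** Theorem III.1 is a complexity result rather than a tuning rule. The constant $D$ is very large, so measurements must be very precise, and for nonlinear plants the leading term dominates only at very small $\epsilon$. Inputs are strongly amplified relative to the step $h$. Only plant steps are counted, and step 5 requires solving a quadratic feasibility problem in $n+1$ variables.

The dependence on $p$ cannot be improved in general. Static costs satisfy our assumptions when $M\ge\max\{L,\sqrt{2L\Delta}\}$. By Lemma A.2, the linear-plant bound is therefore optimal up to a constant among deterministic controllers when $n\le p$ and $n^8\tau\ell^3\le L\Delta/\epsilon\le p/\log(ep)$. The next theorem addresses $n$.

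**Theorem III.2.** *There are absolute constants $C,c_1,\epsilon_0>0$ with the following property. Let $p,n\ge6$, $L=\Delta=1$, $\kappa=0$, $\beta\ge e$, $\tau\ge n$, $M\ge Cn$, and $\epsilon\le\epsilon_0$. Suppose that a possibly randomized controller uses at most $T$ exact measurements. Suppose also that, on every plant satisfying Assumptions 1–3, it returns with probability at least $2/3$ an $\epsilon$-stationary $\hat u$ with $\|\hat u-u_0\|\le1/\epsilon$. Then*
$$T\ge\frac n{\epsilon\,\ln^{c_1}(1/\epsilon)}.$$

The intermediate inputs are unrestricted in Theorem III.2. Fix $p\ge6$, and let $\beta$ and $M$ be at most polynomial in $1/\epsilon$. The two theorems then show that the minimax complexity of this task for linear plants is $n/\epsilon$, up to logarithms, throughout the range $n\le\tau\le1/(n^8\epsilon)$. In that range it depends on the order of the plant and not on its time constant.

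Since the leading term of (5) is free of $\tau$, faster sampling saves physical time.

**Corollary III.3.** *Let $\dot x=f_c(x,u)$ satisfy Assumptions 1–3 in continuous time, with $f_c$ in place of $f$ and with fixed constants. Let the measurements be exact. With a suitable sampling period, Algorithm 1 stops at an $\epsilon$-stationary input in physical time*
$$O(\epsilon^{-1+\theta}),\qquad\theta=1/(12000n^2),$$
*as $\epsilon\to0$. If $f_c$ is affine, time $O(\ln^3(1/\epsilon))$ suffices.*

By contrast, consider a method that uses the plant as a static oracle and waits one time constant per query. For $p\ge6$ it needs time $\tilde\Omega(1/\epsilon)$, even if each query also returns the exact gradient (Lemma A.1).

## IV. Convergence and Performance Analysis

### A. Instrumental results

Assume the hypotheses of Theorem III.1, and put $\rho=e^{-1/\tau}$ and $\lambda=\kappa h$. In the normalized units:

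- The Jacobian of $f$ has norm at most $\omega$ and is $\lambda$-Lipschitz, with $\lambda\le\min\{\omega h,1/D\}$.
- The gradient $\nabla\varphi$ is $\omega$-Lipschitz, and has norm at most $\omega/h$ at the equilibria of inputs in $\mathcal U$.
- The initial state error is at most $\omega/h$, and measurement errors are at most $1/D$.

Every signal used by Algorithm 1 has norm at most $\Theta$. Let $A_u,B_u$ be the partial Jacobians of $f$ at $(x_{\rm ss}(u),u)$, and let $\chi_u(z)=\det(I-zA_u)/\det(I-A_u)$.

**Lemma IV.1.** *We have $\|A_u^k\|\le\beta\rho^k$ and $\sum_k\|A_u^k\|\le2\omega^2$. The map $x_{\rm ss}$ is $2\omega^3$-Lipschitz. Moreover, $\chi_u\in\mathcal A$ and $\|\chi_u-\chi_{u'}\|_2\le\lambda\Theta\|u-u'\|$.*

*Proof.* Differentiating the $k$-step map at the equilibrium in Assumption 1 bounds $A_u^k$. The sum is bounded because $1-\rho\ge1/(2\tau)$. Equilibria are unique, so the implicit function theorem shows that $x_{\rm ss}$ has derivative $(I-A_u)^{-1}B_u$. Factoring $\chi_u$ over the eigenvalues of $A_u$ gives $\|\chi_u\|_1\le(4\tau)^n\le\omega^{2n}$.

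The map $u\mapsto A_u$ is $\lambda\omega^4$-Lipschitz. Along a segment, for $|z|=1$, Jacobi's formula gives almost everywhere
$$|\dot\chi(z)|\le|\chi(z)|\cdot2n\cdot2\omega^2\|\dot A\|.$$
Integrating and applying Parseval's identity proves the last claim. ∎

Fix an anchor $\bar u\in\mathcal U$. Write $\bar x=x_{\rm ss}(\bar u)$, $A=A_{\bar u}$, $B=B_{\bar u}$, $\chi=\chi_{\bar u}$, and $(c,c_u)=\nabla\varphi(\bar x,\bar u)$. Define the Taylor remainders
$$\begin{aligned}N(\xi,v)&=f(\bar x+\xi,\bar u+v)-\bar x-A\xi-Bv,\\ Q(\xi,v)&=\varphi(\bar x+\xi,\bar u+v)-\tilde\Phi(\bar u)-c^\top\xi-c_u^\top v.\end{aligned}$$
For a signal $v$, with $N$ and $Q$ applied at each time, define
$$\begin{gathered}\xi=z(I-zA)^{-1}Bv,\qquad\zeta=z(I-zA)^{-1}N(\xi,v),\\ Hv=c^\top\xi+c_u^\top v,\qquad G(v)=c^\top\zeta+Q(\xi,v).\end{gathered}$$
The operators $H$ and $G$ are causal and time-invariant, and $\|(\xi,v)\|\le\omega^4\|v\|$. Let $\Lambda=\omega^{13}$.

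**Lemma IV.2.** *We have $G(0)=0$, and for all signals $v,s$,*
$$\|G'(v)s\|\le\Lambda\|v\|\|s\|,\qquad\|G(v+s)-G(v)-G'(v)s\|\le\Lambda\|s\|^2.\tag{6}$$
*If $s$ vanishes at times $t-2n,\dots,t$, then*
$$\big(\chi(z)\,G(v+\chi(z)s)\big)_t=\big(\chi(z)\,G(v)\big)_t.\tag{7}$$

*Proof.* The maps $N$, $Q$ and their derivatives vanish at zero. The derivative $G'$ is Lipschitz with constant at most $\big((\omega/h)2\omega^2\lambda+\omega\big)\omega^8\le\Lambda$. This gives (6).

The matrix function
$$\Pi(z)=\chi(z)\,z(I-zA)^{-1}=\frac{z\operatorname{adj}(I-zA)}{\det(I-A)}$$
is a polynomial of degree at most $n$. Hence $\chi(z)G(v)=c^\top\Pi(z)N(\xi,v)+\chi(z)Q(\xi,v)$ depends, at time $t$, only on the values of $(\xi,v)$ at times $t-n,\dots,t$. Adding $\chi(z)s$ to $v$ adds $(\Pi(z)Bs,\chi(z)s)$ to $(\xi,v)$, and this vanishes at those times. ∎

The next lemma shows that the plant follows this model.

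**Lemma IV.3.** *As long as the anchors lie in $\mathcal U$, every experiment satisfies, for $t\ge t_0-S$,*
$$|Y_t(v)-\tilde\Phi(\bar u)-(Hv)_t-G(v)_t|\le\alpha.\tag{8}$$
*Moreover, for experiments after calibration and for all vectors $w$ with $\|w\|\le\Theta$,*
$$|P_k-\tilde\Phi(\bar u+w^k)|\le2\alpha,\qquad|Z_t(v)-G(v)_t|\le\nu,\tag{9}$$
$$|\tilde\Phi(\bar u+w)-Y^\circ-\langle g^\circ,w\rangle-G(w)|\le\nu.\tag{10}$$

*Proof.* Let $\varrho=\omega^4\Theta$ and $q=2\omega^2\lambda\varrho\le1/(8\beta)$. For $\|v\|\le\Theta$ we have $\|(\xi,v)\|\le\varrho$ and $\|\zeta\|\le q\varrho/2$. Define the state error $o_t=x_t-\bar x-\xi_t-\zeta_t$.

*Equilibria.* For a constant signal $w$, let $y=x_{\rm ss}(\bar u+w)-\bar x$. Then $\|(y,w)\|\le\varrho$, and $y-\xi=(I-A)^{-1}N(y,w)$ has norm at most $q\varrho/2$. Hence
$$\|y-\xi-\zeta\|=\big\|(I-A)^{-1}[N(y,w)-N(\xi,w)]\big\|\le q^2\varrho/2.\tag{11}$$

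*Trajectories.* Suppose that the experiment starts within $\Theta^2/h$ of the equilibrium of its first input. This holds for the first experiment. By Assumption 1 and (3), at time $t_0-S$ the state is within $e_0=\beta\Theta^2h/D$ of that equilibrium. By (11), $\|o_{t_0-S}\|\le q^2\varrho/2+e_0$.

We claim that $\|o_t\|\le E:=3\beta q^2\varrho+2\beta e_0$ from then on. The error obeys
$$o_{t+1}=Ao_t+N(\xi_t+\zeta_t+o_t,v_t)-N(\xi_t,v_t).$$
While the claim holds, $\|\zeta_t+o_t\|\le q\varrho/2+E\le\varrho$. The forcing term is then at most $2\lambda\varrho(q\varrho/2+E)$. Variation of constants bounds the next error by
$$\beta(q^2\varrho/2+e_0)+q^2\varrho+2qE\le E/2+2qE\le E,$$
which proves the claim.

In particular, the experiment ends within $2\varrho$ of $\bar x$. Consecutive anchors differ by at most $S/2$, so the next experiment starts within $3\varrho\le\Theta^2/h$ of the equilibrium of its first input. The supposition thus holds for all experiments.

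*Outputs.* Apart from the measurement error, the expression in (8) equals $c^\top o_t+Q(\xi_t+\zeta_t+o_t,v_t)-Q(\xi_t,v_t)$. Using $\lambda/h\le\omega$, its size is at most
$$(\omega/h)E+2\omega\varrho(q\varrho/2+E)\le\Theta^4\lambda+\Theta^4/D.$$
This proves (8). By (11), the same computation proves (8) for a constant signal $w$ with $\tilde\Phi(\bar u+w)$ in place of $Y_t$. The bound on $P_k$ follows.

*Calibration.* Write $(Hv)_t=\sum_{k\ge0}\langle H_k,v_{t-k}\rangle$. By (6) and (8), each entry of $\hat H_k-H_k$ is at most $(2+\Lambda)\sqrt\alpha$ in absolute value. Hence $\sum_{k\le S}\|\hat H_k-H_k\|\le\Theta\sqrt\alpha$. Also, $\sum_{k>S}\|H_k\|\le2\omega^4\rho^S/h\le\alpha$. The remaining errors in (9) and (10) are therefore at most $2\alpha+\Theta(\Theta\sqrt\alpha+\alpha)\le\nu$. ∎

An audit certifies a gradient estimate whether or not the shaper is close to $\chi$.

**Lemma IV.4.** *If the audit of iteration $k$ passes, then $\|\hat g^k-\nabla\tilde\Phi(\bar u+w^k)\|\le1/8$.*

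*Proof.* Extend a window $y=(y_0,\dots,y_{2n})$ to the past by repeating $y_0$, and set $F(y)=\big(a(z)G(a(z)y)\big)_{2n}$. The audit and (9) give, at each reading time,
$$|O_t(a(z)r)-F(r_{t-2n},\dots,r_t)|\le\eta+\omega^{2n}\nu\le2\eta.$$

Let $g_0,\dots,g_{2n}$ be the partial gradients of $F$ at the constant window $w^k$. Since $a(1)=1$, we have $F(w,\dots,w)=G(w)$. Thus $\sum_ig_i$ is the gradient at $w^k$ of $w\mapsto G(w)$. By (6), $\sum_i\|g_i\|\le\Theta$, and within one probe
$$\Big|O_{t_1+2n+j}-G(w^k)-\sum_{i=0}^{2n}\langle g_i,d_{i+j}\rangle\Big|\le\Theta\delta^2+2\eta\le2\Theta\delta^2.$$

The sum in (4) is an $l$-th forward difference in $j$, which removes the constant $G(w^k)$. At an index $i\le2n$, the $l$-th forward difference of $d$ equals
$$\delta\sum_{l'=l}^m\gamma^{l'}\binom i{l'-l}e_{i_{l'}}.$$
After division by $\delta\gamma^l$, this is within $(1+\gamma)^{2n}-1\le4n\gamma$ of $e_{i_l}$. Each coordinate of $\hat g^k-g^\circ-\sum_ig_i$ is therefore at most
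$$4n\gamma\Theta+(2/\gamma)^n\,2\Theta\delta\le5n\Theta^{-2}$$
in absolute value.

The function of $w$ in (10) is bounded by $\nu$, and its first-order Taylor remainder has constant at most $\Lambda+1$. A difference quotient with step $\sqrt\nu$ bounds its gradient at $w^k$ by $(\Lambda+3)\sqrt\nu$. The total error is at most $5n\sqrt p\,\Theta^{-2}+(\Lambda+3)\sqrt\nu\le1/8$. ∎

A failed audit separates the current shaper from $\chi$.

**Lemma IV.5.** *A cut $W$ made at anchor $\bar u$ with shaper $a$ satisfies*
$$|a^\top Wa|\ge\eta/2,\qquad|\chi_{\bar u}^\top W\chi_{\bar u}|\le\eta/\Theta,\qquad\|W\|_F\le\Theta^2.$$

*Proof.* The signal $s$ vanishes at times $t-2n,\dots,t$, and $\|s\|\le S$. Let $W^*_{ij}=(G'(v)z^js)_{t-i}$. By (6) and (9),
$$|W_{ij}-W^*_{ij}|\le\Lambda S^2\sigma+2\nu/\sigma\le2\Lambda S^2\sigma.$$
Since $|W^*_{ij}|\le\Lambda\Theta S$, the Frobenius bound follows. For every $b\in\mathcal A$,
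$$b^\top W^*b=\big(b(z)\,G'(v)\,b(z)s\big)_t,\qquad|b^\top(W-W^*)b|\le\Theta^2\sigma\le\eta/\Theta.$$
Applying (7) to multiples of $s$ and differentiating gives $\chi^\top W^*\chi=0$, which proves the second inequality.

The bisection ensures that $O_t$ changes by more than $\sigma\eta$ between $v$ and $v+\sigma a(z)s$. By (6) and (9),
$$|a^\top W^*a|\ge\eta-2\omega^{2n}\nu/\sigma-\Lambda\omega^{6n}S^2\sigma\ge\eta-\eta/\Theta.$$
This proves the first inequality. ∎

**Lemma IV.6.** *The list $\mathcal W$ never holds more than $N_*=(n+1)^2(12n+26)\log_2\Theta=O(n^4\ell)$ cuts.*

*Proof.* Let $W_1,\dots,W_m$ be the first $m\le\Theta$ cuts in the list, made with shapers $a^1,\dots,a^m$. View $W_i$ and $X_i=a^i(a^i)^\top$ as vectors in $\mathbb R^{(n+1)^2}$. Then $\|X_i\|\le\Theta$ and $|\langle W_i,X_i\rangle|\ge\eta/2$. By step 5, $|\langle W_j,X_i\rangle|\le2\eta/\Theta$ for $j<i$.

Put $V_i=\eta^2\Theta^{-4}I+\sum_{j<i}W_jW_j^\top$. Then $X_i^\top V_iX_i\le4i\eta^2/\Theta^2\le\eta^2/4$. The Cauchy–Schwarz inequality gives $W_i^\top V_i^{-1}W_i\ge1$, so $\det V_{i+1}\ge2\det V_i$.

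Each eigenvalue of $V_{m+1}$ exceeds that of $V_1$ by a factor of at most $1+\Theta^9/\eta^2\le\Theta^{12n+26}$. Hence $m\le N_*$. Since $N_*+1\le\Theta$, no longer list can occur. ∎

### B. Proof of Theorem III.1

A *round* begins at each execution of step 1. It either moves the anchor, adds a cut, or stops.

*Rounds that move the anchor.* By (9), such a round decreases $\tilde\Phi(\bar u)$ by at least $S/8-4\alpha\ge S/9$. By induction, all anchors lie in $\mathcal U$, so the lemmas apply throughout. There are at most $9K/S$ such rounds. Each moves the anchor by at most $S/2$, so the path of the anchors has length at most $5K$.

Calibration takes at most $4(p+n)S$ steps, the run at most $5(p+n)S$, and measuring $P_S$ at most $2(p+n)S$. Together, these rounds take at most $99(p+n)K$ steps.

*Correctness.* Step 3 succeeds because the sequence $P_k+k/8$ is larger at $k=S$ than at $k=0$. By (9), the iteration that it selects decreases $\tilde\Phi$ by less than $1/8+4\alpha<3/16$. If the audit of that iteration passed, Lemma IV.4 and $\|\hat g^k\|>3/4$ would give a decrease of at least
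$$\tfrac12\big(\tfrac34-\tfrac18\big)-\tfrac18=\tfrac3{16},$$
a contradiction. The algorithm can therefore stop only after a run that halts at $k$. In that case, Lemma IV.4 gives $\|\nabla\tilde\Phi(\hat u)\|\le7/8$.

*Number of cuts.* Suppose that the list is cleared at anchor $\bar u$. Then $\chi_{\bar u}\notin\mathcal C(\mathcal W)$, so $|\chi_{\bar u}^\top W\chi_{\bar u}|>2\eta/\Theta$ for some listed cut $W$. This cut was made at an anchor $\bar u'$ after the previous clearing. Lemmas IV.1 and IV.5 give
$$\eta/\Theta<\big|\chi_{\bar u}^\top W\chi_{\bar u}-\chi_{\bar u'}^\top W\chi_{\bar u'}\big|\le\lambda\Theta^4\|\bar u-\bar u'\|.$$
If $\lambda=0$, the list is thus never cleared. Otherwise, the anchor travels at least $\eta/(\lambda\Theta^5)$ before each clearing, and these portions of its path do not overlap. The number of clearings is at most
$$5K\lambda\Theta^5/\eta\le\lambda KD=\kappa D\Delta/\sqrt\epsilon.$$
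By Lemma IV.6, at most $N_*(1+\kappa D\Delta/\sqrt\epsilon)$ rounds add a cut. In particular, the algorithm stops.

*Length of the other rounds.* Step 3 takes $O(S\log S)$ steps, and the audit takes $O(pS)$. A cut uses $\log_2(1/\sigma)+n+1=O(n^2\ell)$ experiments, each of length $O((p+n)S)$. A round that adds a cut or stops therefore takes $O(n^4(p+n)\tau\ell^2)$ steps.

Summing over all rounds proves (5). The bounds on the inputs follow from $\|v\|\le\Theta$ and $\|\hat u-u_0\|\le5K+S$ on returning to the original units. ∎

### C. Proof of Theorem III.2

We reduce from Lemma A.1. Take $u_0=0$, and let the plant ignore all but six input coordinates, so that we may assume $u\in\mathbb R^6$. Let $\Psi:\mathbb R^6\to\mathbb R$ have a $1$-Lipschitz gradient and initial gap at most $1$. After one query and a shift, $\Psi(0)=1$ and $\Psi\ge0$. It follows that $\|\nabla\Psi(0)\|\le\sqrt2$.

*Approximations of $\Psi$.* Multiply $\Psi$ by a fixed smooth cutoff, rescaled to equal $1$ for $\|u\|\le1/\epsilon$ and $0$ for $\|u\|\ge2/\epsilon$. The product $g$ has a $C$-Lipschitz gradient and satisfies $0\le g\le C\epsilon^{-2}$ and $\|\nabla g\|\le C/\epsilon$.

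Let $h_k=2^k\sqrt\epsilon$, and let $k_*=O(\ln(1/\epsilon))$ be the first index with $h_k\ge1/\epsilon$. Fix a smooth $\vartheta\ge0$ supported in $[-1,1]^6$ whose integer translates sum to one. Put $g_{k_*}=0$ and, for $k<k_*$,
$$g_k(u)=\sum_{y\in h_k\mathbb Z^6}\vartheta\Big(\frac{u-y}{h_k}\Big)\big[g(y)+\langle\nabla g(y),u-y\rangle\big].$$
Subtract $g(u)$ inside the brackets and apply Taylor's theorem. This gives
$$|g_k-g|\le Ch_k^2,\qquad\|\nabla(g_k-g)\|\le Ch_k,\qquad\operatorname{Lip}\big(\nabla(g_k-g)\big)\le C.\tag{12}$$
For $k=k_*$, (12) follows from the bounds on $g$.

Take a smooth dyadic partition of unity $\psi_0,\dots,\psi_{k_*}$ on $[0,\infty)$ with the following properties:

- $\psi_0=1$ on $[0,h_0]$, and $\psi_{k_*}=1$ on $[h_{k_*},\infty)$;
- $\psi_k$ vanishes below $h_k/2$ for $k>0$, and above $2h_k$ for $k<k_*$;
- $|\psi_k^{(j)}|\le Ch_k^{-j}$ for $j=1,2$.

*The plant.* Let $m=\lfloor n/6\rfloor$. The plant is a shift register that stores the last $m$ inputs, starts at zero, and is padded with dummy states. It is linear and satisfies Assumption 1 with $\beta=e$ and $\tau=n$. Its cost is
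$$J_t=c_0\sum_{k=0}^{k_*}\psi_k(s_t)\,g_k(u_t),\qquad s_t^2=\sum_{j=1}^{m-1}\|u_{t-j}-u_t\|^2,$$
where $c_0>0$ is a small absolute constant.

Here $s_t$ is the norm of a linear function of $(x_t,u_t)$ with operator norm at most $2\sqrt m$. Writing $\varphi/c_0=g+\sum_k\psi_k(s)(g_k-g)$ and using (12) shows that $\nabla\varphi$ is $Cm$-Lipschitz.

Near each equilibrium, $\varphi=c_0g_0(u)$. Thus $\tilde\Phi=c_0g_0$, which is $1$-smooth with gap at most $1$ when $c_0$ is small. At the equilibria of inputs in $\mathcal U$, this also gives $\|\nabla\varphi\|\le\sqrt2$. Assumptions 1–3 therefore hold. By (12), a successful output satisfies $\|\nabla\Psi(\hat u)\|\le C\sqrt\epsilon$.

*Simulation.* Consider a block of $m$ consecutive steps starting at $t_1$. Within the block, $\|u_t-u_{t_1}\|\le s_t$. If $k<k_*$ and $\psi_k(s_t)\ne0$, then $s_t\le2h_k$. Evaluating $g_k(u_t)$ then uses only points of $h_k\mathbb Z^6$ within $Ch_k$ of $u_{t_1}$.

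There are $O(1)$ such points for each $k$. The entire block can hence be simulated with $O(\ln(1/\epsilon))$ value-and-gradient queries to $\Psi$. The controller thus yields a static algorithm that uses $O((T/m+1)\ln(1/\epsilon))$ queries. Lemma A.1, with accuracy $C\sqrt\epsilon$, completes the proof. ∎

### D. Proof of Corollary III.3

Sample with a zero-order hold of period $s\le1$. The sampled plant has the same steady-state cost and has time constant $\tau/s$. By Grönwall's inequality, its Jacobian has norm and Lipschitz constant at most $Me^{2M}$, uniformly in $s$. Hence $\omega=O(1/s)$.

For $s=\epsilon^\theta$, (3) gives $D=\tilde O(\epsilon^{-1/4})$, so Theorem III.1 applies for small $\epsilon$. It yields
$$sT=O(\epsilon^{-1+\theta})+\tilde O(\epsilon^{-3/4})=O(\epsilon^{-1+\theta}).$$
If $f_c$ is affine, the sampled plant has $\kappa=0$. Taking $s=\epsilon$ gives $sT=O(1)+O(\ln^3(1/\epsilon))$. ∎

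## V. An Illustrative Example

Consider the first-order lag $x_{t+1}=\rho x_t+(1-\rho)u_t$ with measurement
$$J_t=\tfrac12(u_t-1)^2+\tfrac12x_{t+1}^2.$$
The steady-state gradient is $2u-1$, so the optimal input is $1/2$.

Started from rest at $u$, the two-point estimate of [1] has mean $(2-\rho)u-1$ for every probing amplitude. This mean vanishes at $1/(2-\rho)$, which tends to $1$ as the plant becomes slower. Smaller probes do not remove the bias, and waiting removes it at a cost proportional to $\tau$.

Here $\chi(z)=(1-\rho z)/(1-\rho)$, and the input $u=\chi(z)r$ gives $x_{t+1}=r_t$ from rest, for every $\rho$. The price is that input changes are amplified by a factor of order $\tau$. The descent steps have size $O(\sqrt\epsilon)$, so the amplified changes still vanish as $\epsilon\to0$. This is why the same construction works for nonlinear plants.

## VI. Conclusions

Model-free FO attains the static zeroth-order rate on smooth, exponentially stable plants of any speed. The dynamics affect the leading term only through the order of the plant, and this dependence is necessary up to logarithms.

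We have not determined the best dependence of the lower-order term on $n$ and $\tau$, or the optimal exponent in Corollary III.3. Stochastic measurement noise and hard input constraints are also outside the present results.

## Appendix: Static Lower Bounds

**Lemma A.1** ([12, Theorem 4]). *Fix $p\ge6$. Suppose that a randomized algorithm queries exact values and gradients. Suppose that, for every $\Psi:\mathbb R^p\to\mathbb R$ with $1$-Lipschitz gradient and $\Psi(0)-\inf\Psi\le1$, it returns with probability at least $2/3$ a point with $\|\nabla\Psi\|\le\varepsilon$. Then, for all small $\varepsilon$, its worst-case expected number of queries is at least $c\,\varepsilon^{-2}/\ln^{c'}(e/\varepsilon)$, where $c,c'>0$ depend only on $p$.*

**Lemma A.2** ([13]). *If $1\le L\Delta/\epsilon\le p/\log(ep)$, every deterministic algorithm needs at least $pL\Delta/(500\epsilon)$ exact values, in the worst case, to find an $\epsilon$-stationary point of an $L$-smooth function on $\mathbb R^p$ with initial gap at most $\Delta$.*

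A randomized counterpart of Lemma A.2 is proved in [14].

## References

[1] A. Mehrnoosh and G. Bianchin, "Two-point random gradient-free methods for model-free feedback optimization," arXiv:2509.11666, 2025.

[2] Z. He, S. Bolognani, J. He, F. Dörfler, and X. Guan, "Model-free nonlinear feedback optimization," *IEEE Trans. Autom. Control*, 2024.

[3] G. Robert and G. Bianchin, "Direct search methods for online nonconvex optimization under inexact bandit feedback," arXiv:2608.08979, 2026.

[4] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[5] A. R. Teel and D. Popović, "Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming," *Proc. American Control Conference*, 2001.

[6] M. Ray, D. Drusvyatskiy, M. Fazel, and L. J. Ratliff, "Decision-dependent risk minimization in geometrically decaying dynamic environments," arXiv:2204.08281, 2022.

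[7] M. Bianchi and F. Dörfler, "Online feedback optimization for monotone systems without timescale separation," arXiv:2506.16564, 2025.

[8] N. Yousefi and J. W. Simpson-Porco, "Removing time-scale separation in feedback-based optimization via estimators," arXiv:2511.03903, 2025.

[9] W. H. Moase and C. Manzie, "Fast extremum-seeking for Wiener–Hammerstein plants," *Automatica*, 2012.

[10] J. J. Palacios Roman, M. van Berkel, W. P. M. H. Heemels, and T. van Keulen, "Stability analysis of fast extremum seeking control for Wiener systems using online complex curve fitting," *IEEE Control Syst. Lett.*, 2025.

[11] M. Guay and D. J. Burns, "A proportional integral extremum-seeking control approach for discrete-time nonlinear systems," *Int. J. Control*, 2017.

[12] W. Ou, A. Paudice, and X. Wang, "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

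[13] Y. Peng, Z. Tang, and W. Jia, "Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace," arXiv:2610.27550, 2026.

[14] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[15] O. J. M. Smith, "Posicast control of damped oscillatory systems," *Proc. IRE*, 1957.

[16] N. C. Singer and W. P. Seering, "Preshaping command inputs to reduce system vibration," *J. Dyn. Syst. Meas. Control*, 1990.

[17] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, 1997.

[18] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *Advances in Neural Information Processing Systems*, 2013.

[19] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, 1934.
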